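# The Exact Order of the Bracketing Metric Entropy of Besov and Sobolev Balls under an Arbitrary Measure

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the $\mathcal L^r(\mu)$-bracketing metric entropy of the unit ball of the weighted Besov space $\mathsf B^s_{pq}(\mathbb R^d,w)$, for $1\le p,q,r\le\infty$ and $s>d/p$, up to constant factors in the entropy and in the radius. The Borel measure $\mu$ and the positive weight $w$ are subject only to the entropy being finite, and the constants depend on neither. Formulas of the same kind are proved for $s=d/p$, $q=1$, $p,r<\infty$, and for Sobolev and Triebel spaces with $1<p<\infty$, $s>d/p$. These results sharpen the upper bounds of Nickl and Pötscher and settle the critical moment exponent excluded from their theorem.

**Keywords** Metric entropy with bracketing · Besov, Sobolev, and Triebel spaces · Singular measures · Tree coding · Uniform Donsker class

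## 1 Introduction

Many limit theorems for empirical processes, and many convergence rates in nonparametric statistics, are governed by the number of brackets needed to cover a class of functions. This number depends on the underlying measure as well as on the class. For classes of smooth functions, the usual estimates take the measure into account only through its total mass or its tails.

The metric entropy of smoothness classes on a cube was found by Kolmogorov and Tihomirov [9] and by Birman and Solomyak [2]. On $\mathbb R^d$, van der Vaart [19] bounded the bracketing metric entropy of Hölder-type classes from above in terms of the masses of the cells of a fixed partition. Nickl and Pötscher [13], building on Haroske and Triebel [6], treated the unit ball of $\mathsf B^s_{pq}(\mathbb R^d,\langle x\rangle^\beta)$, where $\langle x\rangle=(1+\|x\|^2)^{1/2}$ and $s>d/p$. By their Theorem 1 and Corollary 1, uniformly over the measures with $\|\langle x\rangle^{\gamma-\beta}\|_{r,\mu}\le1$, its $\mathcal L^r(\mu)$-bracketing metric entropy is at most of order

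$$
\varepsilon^{-(\gamma/d+1/p)^{-1}}\quad\text{if }0<\gamma<s-d/p,\qquad \varepsilon^{-d/s}\quad\text{if }\gamma>s-d/p. \tag{1}
$$

For $\beta>0$ the same bounds, with $\gamma=\beta$, hold for the sup-norm metric entropy.

For embeddings between Besov spaces, the critical weight exponent was studied by Kühn, Leopold, Sickel, and Skrzypczak [11]. Their logarithmic factor depends on the fine index of the target space, which leaves a gap for the sup-norm. Entropy numbers without bracketing are also known for regular fractal measures [18] and for various singular weights [21]. For general compactly supported measures, Kesseböhmer and Wiegmann [8] identified the upper polynomial order of several widths of Sobolev balls. We know of no earlier two-sided bracketing estimate for these classes that holds for every measure.

Such estimates are the subject of Sect. 3. For $s>d/p$, Theorem 1 expresses the entropy through the weighted masses of dyadic cubes, with constants independent of the measure and the weight. For $r<\infty$ it yields a necessary and sufficient condition for the first rate in (1), and shows that no fixed measure satisfying the moment condition attains that rate. It also gives the exact worst-case and sup-norm rate at $\gamma=s-d/p$, namely $\varepsilon^{-d/s}(\log1/\varepsilon)^{(1-d/(sq))_+}$. Theorem 2 treats $s=d/p$, $q=1$, with $p,r<\infty$. There only the masses of the atoms and the total diffuse mass matter. Section 4 contains two consequences for empirical processes, and the auxiliary results are collected in the Appendix.

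The upper bounds use the adaptive piecewise polynomial approximation of [2], together with tree coding as in Cohen, Dahmen, Daubechies, and DeVore [4]. For $s=d/p$ we use dyadic rings, as in [3, 5, 7], and split them in the manner of [1]. The further work lies in coding the infinitely many cubes of small mass without logarithmic loss, and in proving lower bounds that count nested cubes separately.

## 2 Besov Spaces and Dyadic Cubes: Definitions and Basic Properties

Throughout, $1\le p,q\le\infty$ and $\sigma=s-d/p$. We assume that either $\sigma>0$, or $\sigma=0$, $q=1$, and $p<\infty$. The norm of $\mathcal L^r(\mu)$ is $\|\cdot\|_{r,\mu}$, and $\|\cdot\|_p$ refers to Lebesgue measure. Borel measures need not be $\sigma$-finite.

Fix a real even $C^\infty$-function $\varphi_0$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge3/2$. Put $\varphi_k=\varphi_0(2^{-k}\cdot)-\varphi_0(2^{1-k}\cdot)$ for $k\ge1$, and $f_k=F^{-1}(\varphi_kFf)$ for $k\ge0$, where $F$ is the Fourier transform. Unless stated otherwise, the positive constants $c,C,A,\kappa$ depend only on $d,s,p,q,r$.

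**Definition 1** The space $\mathsf B^s_{pq}(\mathbb R^d)$ consists of the continuous real functions $f\in\mathcal L^p$ with

$$
\|f\|_{s,p,q}=\big\|(2^{ks}\|f_k\|_p)_{k\ge0}\big\|_{\ell_q}<\infty .
$$

For a Borel function $w:\mathbb R^d\to(0,\infty)$, the space $\mathsf B^s_{pq}(\mathbb R^d,w)=\{f:fw\in\mathsf B^s_{pq}(\mathbb R^d)\}$ is normed by $\|fw\|_{s,p,q}$. The closed unit balls of these two spaces are denoted by $\mathcal U$ and $\mathcal U_w$.

For $f\in\mathcal U$ the series $\sum f_k$ converges uniformly to $f$, and $\sup|f|\le A$; see [17, 2.7.1].

Let $\mathcal D_j$ be the set of cubes $Q=2^{-j}(m+[0,1)^d)$, $m\in\mathbb Z^d$, and let $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$. We call $j(Q)=j$ the *level* of $Q$ and $m\bmod 2$ its *colour*. The concentric cube with three times the side length is $3Q$. For $b=(b_Q)_{Q\in\mathcal D}$ put

$$
\|b\|_{\ell_q(\ell_p)}=\Big\|\big(\|(b_Q)_{Q\in\mathcal D_j}\|_{\ell_p}\big)_{j\ge0}\Big\|_{\ell_q}.
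$$

Fix a smooth function $0\le\phi\le1$ that equals $1$ on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$, and set $\phi_Q(x)=\phi(2^jx-m)$. Distinct cubes of the same level and colour give functions with disjoint supports. For finitely supported $b$,

$$
\Big\|\sum_Qb_Q2^{-j(Q)\sigma}\phi_Q\Big\|_{s,p,q}\le C\|b\|_{\ell_q(\ell_p)}. \tag{2}
$$

Let $M=\lfloor s\rfloor+1$, let $\Pi$ be the space of polynomials of degree less than $M$, and put $e_E(f)=\inf_{P\in\Pi}\sup_E|f-P|$. Write $[x]_2$ for the least number $2^i\ge x$ with $i\in\mathbb Z$, and set $[0]_2=0$.

**Definition 2** A *partition forest* with branching bound $K$ is a family of rooted trees whose nodes $v$ carry non-empty bounded Borel sets $E_v$. The sets at the roots are disjoint. Each node $v$ has between $1$ and $K$ children, whose sets partition $E_v$. Given an integer $L\ge1$ and a bounded function $f$, define

$$
\omega_v(f)=\Big[\sup_{E_v}|f|\Big]_2\ \text{ at a root},\qquad
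\omega_v(f)=\max\big([e_{E_v}(f)]_2,\,2^{-L}\omega_{\hat v}(f)\big)\ \text{ otherwise},
$$

where $\hat v$ is the parent of $v$.

We regard $\mathcal D$ as a partition forest with $K=2^d$ and $L=M$. If $\sigma>0$ and $A$ is large enough, then

$$
\big\|(2^{j(Q)\sigma}\omega_Q(f))_Q\big\|_{\ell_q(\ell_p)}\le A\qquad(f\in\mathcal U). \tag{3}
$$

Inequalities (2) and (3) are versions of standard facts. They are proved in Proposition 1 in the Appendix.

## 3 Two-Sided Bracketing Metric Entropy Bounds

**Definition 3** For real Borel functions $l\le u$, the bracket $[l,u]$ consists of the functions lying between $l$ and $u$. Its *width* is $u-l$, and its *size* is the norm of its width. The bracketing metric entropy $H_{[]}(\varepsilon,\mathcal F,\|\cdot\|)$ is the logarithm of the least number of brackets of size at most $\varepsilon$ that cover $\mathcal F$.

Given $\mu$, $w$, and $r$, put

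$$
\|g\|_*=\|g/w\|_{r,\mu},\qquad \nu(E)=\|\mathbf 1_E\|_* .
$$

Multiplication by $w$ maps brackets to brackets, so

$$
\mathsf H(\varepsilon):=H_{[]}(\varepsilon,\mathcal U_w,\|\cdot\|_{r,\mu})=H_{[]}(\varepsilon,\mathcal U,\|\cdot\|_*).
$$

The proofs use the second expression. We shall assume that

$$
0<\nu(\mathbb R^d)<\infty,\qquad \nu(R)\to0\ \text{ as }R\in\mathcal D_0\text{ tends to infinity}. \tag{4}
$$

For $r<\infty$ the second condition follows from the first.

*Remark 1* For $\mu\ne0$, condition (4) is necessary for $\mathsf H$ to be finite at every radius. Suppose that finitely many brackets of finite size cover $\mathcal U$, each of them meeting $\mathcal U$. Every $f\in\mathcal U$ has two distinct multiples in one bracket, so $\|f\|_*<\infty$. Hence all the upper functions have finite norm. By translation invariance of $\mathcal U$, their maximum exceeds a positive constant, so $\nu(\mathbb R^d)<\infty$. If infinitely many unit cubes have $\nu(R)>\delta$, then infinitely many of these share a colour, and the corresponding functions $\kappa\phi_R\in\mathcal U$ need separate brackets of size $\kappa\delta$. For $\sigma>0$, condition (4) is also sufficient, by the Arzelà–Ascoli theorem on a large cube.

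### 3.1 Weighted Besov Spaces with $s>d/p$

List the unit cubes with $\nu(R)>0$ as $R_1,R_2,\dots$, so that $\nu_k=\nu(R_k)$ is nonincreasing. If the list is finite, continue it with null cubes. For $r<\infty$ and $n\ge0$ let $t(n)=(\sum_{k>n}\nu_k^r)^{1/r}$. For $n\ge1$ define

$$
T(n)=\begin{cases}n^{-1/p}\,t(n),&r<\infty,\\[2pt]
\displaystyle\sup_{k>n}\ \nu_k\min\big(1,\ n^{-1}\log(ek/n)\big)^{1/p},&r=\infty.\end{cases}
$$

[The second expression is familiar from the entropy of diagonal operators; cf. [10, 15].] Next put

$$
a_Q=2^{-j(Q)\sigma}\nu(Q),\qquad
\tau(n)=\sup_S\big\|(\mathbf 1_S(Q)/a_Q)_Q\big\|_{\ell_q(\ell_p)}^{-1},
$$

where $S$ runs through the sets of $n$ cubes of $\mathcal D$ with $a_Q>0$, and entries outside $S$ are zero. The cubes of $S$ may be nested. Note that $0<\tau(n)\le\nu_1$ and $\tau(n)\ge n^{-1/p}\nu_n$. Finally, set

$$
\Phi(n)=n^{1/r}\tau(n)+T(n),\qquad n_\Phi(\varepsilon)=\#\{n\ge1:\Phi(n)>\varepsilon\}. \tag{5}
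$$

**Theorem 1** *Let $1\le p,q,r\le\infty$ and $s>d/p$. There is a constant $C=C(d,s,p,q,r)$ such that, for every positive Borel weight $w$ and Borel measure $\mu$ satisfying (4), and for every $\varepsilon>0$,*

$$
C^{-1}n_\Phi(C\varepsilon)\le H_{[]}(\varepsilon,\mathcal U_w,\|\cdot\|_{r,\mu})\le C\,n_\Phi(\varepsilon/C). \tag{6}
$$

*Proof* We show that

$$
\mathsf H(C\Phi(n))\le Cn,\qquad \mathsf H(c\Phi(n))\ge cn\qquad(n\ge1). \tag{7}
$$

This implies (6). Indeed, if $n_\Phi(\varepsilon)\ge m\ge1$, then $\Phi(n)>\varepsilon$ for some $n\ge m$. If $n_\Phi(\varepsilon)=m\ge1$, then $\Phi(n)\le\varepsilon$ for some $n\le2m$. If $n_\Phi(\varepsilon)=0$, then $\nu(\mathbb R^d)\le\Phi(1)\le\varepsilon$, and the single bracket $[-A,A]$ has size at most $2A\varepsilon$.

*Step 1: the upper bound.* For $f\in\mathcal U$, fewer than $n$ cubes satisfy $\omega_Q(f)\nu(Q)>2A\tau(n)$. Otherwise (3) would give a set $S$ of $n$ cubes with $2A\tau(n)\|\mathbf 1_S/a\|_{\ell_q(\ell_p)}\le A$, contrary to the definition of $\tau(n)$.

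By (3), the sequence $x_k=A^{-1}\sup_{R_k}|f|$ lies in the unit ball of $\ell_p$. Lemma 2 in the Appendix provides a family of at most $e^{Cn}$ pairs $(J,y)$, independent of $f$, with

$$
\#J\le3n,\qquad \|(y_k\nu_k)_{k\notin J}\|_{\ell_r}\le3T(n),
$$

such that one of the pairs satisfies $x_k\le y_k$ for all $k\notin J$.

Fix a pair. On $R_k$, $k\notin J$, use the bracket $[-Ay_k,Ay_k]$. On the null cubes missing from the list use $[-A,A]$. On $\bigcup_{k\in J}R_k$ apply Lemma 1 in the Appendix with threshold $2A\tau(n)$. It gives at most $e^{Cn}$ brackets of size at most $Cn^{1/r}\tau(n)$. Pasting these brackets together and letting the pair vary proves the first inequality in (7).

*Step 2: the lower bound for $n^{1/r}\tau(n)$.* Choose a set $S$ of $n$ cubes with $\tau:=\|\mathbf 1_S/a\|_{\ell_q(\ell_p)}^{-1}\ge\tau(n)/2$. For $Q\in S$ put

$$
h_Q=\max\big\{2^{\sigma(j(R)-j(Q))/2}\,\tau/\nu(R):\ R\in S,\ 3R\subseteq3Q\big\}.
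$$

For a small constant $\kappa$ these numbers satisfy

$$
\begin{gathered}
h_Q\nu(Q)\ge\tau,\qquad h_R\le2^{-\sigma(j(R)-j(Q))/2}h_Q\ \text{ if }3R\subseteq3Q,\\
\kappa\sum_{Q\in S}\xi_Qh_Q\phi_Q\in\mathcal U\quad\text{for all }\xi\in\{0,1\}^S.
\end{gathered} \tag{8}
$$

The first two properties follow from the definition. For the third, observe that $2^{j(Q)\sigma}h_Q$ is the maximum of $2^{-\sigma(j(R)-j(Q))/2}\tau/a_R$ over the same cubes $R$. A given $R$ occurs for at most $3^d$ cubes $Q$ of each level. Hence

$$
\|(2^{j\sigma}h_Q)_{Q\in S\cap\mathcal D_j}\|_{\ell_p}\le3^d\sum_{k\ge j}2^{-\sigma(k-j)/2}\|(\tau/a_R)_{R\in S\cap\mathcal D_k}\|_{\ell_p},
$$

and Young's inequality and (2) apply.

Fix an integer $\ell\ge2$ with $2^{-\sigma\ell/2}\le1/3$. Choose $S'\subseteq S$ with $\#S'\ge n/(2^d\ell)$ whose cubes have the same colour and have levels congruent modulo $\ell$. Suppose that $Q,R\in S'$, that $j(R)=j(Q)+i\ell$ with $i\ge1$, and that $\phi_R$ does not vanish identically on $Q$. Then $3R\subseteq3Q$, so $h_R\le3^{-i}h_Q$. Consequently,

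$$
\sum_{R\in S',\ j(R)>j(Q)}h_R\phi_R\le h_Q/2\quad\text{on }Q.
$$

Consider the functions $f_\xi=\kappa\sum_{Q\in S'}\xi_Qh_Q\phi_Q$ and a bracket of width $g$. Call $Q\in S'$ *wide* if $g\ge\kappa h_Q/2$ everywhere on $Q$, and let $W$ be the number of wide cubes. Suppose that $f_\xi$ and $f_{\xi'}$ lie in the bracket and $\xi\ne\xi'$. Take a cube $Q$ of least level at which $\xi$ and $\xi'$ differ. The last display gives $|f_\xi-f_{\xi'}|\ge\kappa h_Q/2$ on $Q$, so $Q$ is wide. The bracket therefore contains at most $2^W$ of these functions.

The wide cubes containing a given point are nested, and their numbers $h_Q$ decrease at least by a factor $3$ at each step. For $r<\infty$ this gives

$$
\sum_{Q\text{ wide}}h_Q^r\mathbf 1_Q\le\tfrac32(2g/\kappa)^r,
\qquad\text{hence}\qquad W\tau^r\le\tfrac32(2\|g\|_*/\kappa)^r .
$$

For $r=\infty$ we have $W=0$ as soon as $\|g\|_*<\kappa\tau/2$. In both cases $\|g\|_*\le cn^{1/r}\tau$ implies $W\le\#S'/2$. At least $2^{\#S'/2}$ brackets of this size are therefore needed.

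*Step 3: the lower bound for $T(n)$.* We may assume $T(n)>0$. Let first $r<\infty$, and put $z=t(n)^r/n$. If $\nu_n^r\ge z$, then $T(n)\le n^{1/r-1/p}\nu_n\le n^{1/r}\tau(n)$, and Step 2 applies. Otherwise the numbers $\pi_{R_k}=\nu_k^r/z$, $k>n$, are at most $1$ and sum to $n$. Set $\pi_R=0$ for the other unit cubes. Lemma 3 in the Appendix, with $j=0$, gives $\mathsf H(cT(n))\ge cn$.

Now let $r=\infty$. Choose $k>n$ attaining at least half of the supremum in $T(n)$, and put $m=\lceil n/\log(ek/n)\rceil\le n$. Then $m^{-1/p}\nu_k\ge T(n)/4$. The number of subsets of $\{R_1,\dots,R_k\}$ with at most $m$ elements is at least $\max(2^m,(k/m)^m)\ge e^{cn}$. A subset is determined by its $2^d$ parts of constant colour. Hence, for some colour, there are at least $e^{c2^{-d}n}$ such subsets $I$ consisting of cubes of that colour. The functions $\kappa m^{-1/p}\sum_{R\in I}\phi_R$ belong to $\mathcal U$ by (2), and their mutual $\|\cdot\|_*$-distances are at least $\kappa m^{-1/p}\nu_k$. Again $\mathsf H(cT(n))\ge cn$.

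One of the two terms of $\Phi(n)$ is at least $\Phi(n)/2$, so (7) follows. □

*Remark 2* If $\mu$ is concentrated on a Borel set $\Omega$, then $\mathcal U_w$ and its restriction to $\Omega$ have the same bracketing numbers, because brackets on $\Omega$ can be extended by $\pm A/w$. In particular, take $r=\infty$ and counting measure on $\Omega$. The sup-norm metric entropy of the restricted class at radius $\varepsilon$ lies between $\mathsf H(2\varepsilon)$ and $\mathsf H(\varepsilon)$. Theorem 1 thus determines it without any regularity assumption on $\Omega$.

By (6) and (7), for $\alpha>0$ we have $\mathsf H(\varepsilon)=O(\varepsilon^{-1/\alpha})$ as $\varepsilon\to0$ if and only if $\Phi(n)=O(n^{-\alpha})$, and likewise with $o$ in place of $O$. In the next two corollaries constants may also depend on $\gamma$.

**Corollary 1** *Let $s>d/p$, $r<\infty$, $0\le\gamma<\sigma$, and $\alpha=\gamma/d+1/p$. Under (4),*

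$$
n^{-1/p}t(n)\le\Phi(n)\le Cn^{-\alpha}\max_{0\le m\le n}(m+1)^{\gamma/d}t(m). \tag{9}
$$

*If $\alpha>0$, then $\mathsf H(\varepsilon)=O(\varepsilon^{-1/\alpha})$ if and only if $t(n)=O(n^{-\gamma/d})$. The same equivalence holds with $o$ in place of $O$.*

*Proof* Let $B$ be the maximum in (9). Only the term $n^{1/r}\tau(n)$ requires an argument. Let $S$ be admissible for $\tau(n)$, and put $X=\|\mathbf 1_S/a\|_{\ell_q(\ell_p)}$ and $n_j=\#(S\cap\mathcal D_j)$.

Suppose $n_j>0$, and let $m=\lfloor2^{-jd-1}n_j\rfloor$. At most $n_j/2$ cubes of level $j$ lie in $R_1\cup\dots\cup R_m$, and the others satisfy $\sum\nu(Q)^r\le t(m)^r$. So at least $n_j/4$ cubes of $S\cap\mathcal D_j$ have $\nu(Q)^r\le4t(m)^r/n_j$. Since $t(m)\le B(2^{-jd-1}n_j)^{-\gamma/d}$, we obtain

$$
BX\ge c\,2^{j(\sigma-\gamma)}n_j^{\alpha+1/r}.
$$

Solving for $n_j$ and summing over $j$ gives $n^{\alpha+1/r}\le CBX$. This proves (9) and the $O$-statement. For the $o$-statement, use (9) with some $\gamma'\in(\gamma,\sigma)$ in place of $\gamma$. □

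To compare this with (1), let $w=\langle x\rangle^\beta$, and let $E_m$ be the complement of the $m$ unit cubes nearest to the origin. Then

$$
t(m)\le C(m+1)^{-\gamma/d}\,\|\mathbf 1_{E_m}\langle x\rangle^{\gamma-\beta}\|_{r,\mu}. \tag{10}
$$

Thus, for $r<\infty$ and any fixed measure satisfying the moment condition, the first bound in (1) improves to $o(\varepsilon^{-1/\alpha})$. The moment condition is also not necessary. If $w=1$, $0<\gamma<\sigma$, and $\mu$ has density $\langle x\rangle^{-d-r\gamma}$, then the moment is infinite, while (9) shows that $\mathsf H(\varepsilon)$ has exact order $\varepsilon^{-1/\alpha}$.

Because the constants in Theorem 1 do not depend on $\mu$, the theorem also determines the worst case. Put

$$
\Gamma_\gamma(\varepsilon)=\begin{cases}
\varepsilon^{-(\gamma/d+1/p)^{-1}},&\gamma<\sigma,\\
\varepsilon^{-d/s}(\log1/\varepsilon)^{(1-d/(sq))_+},&\gamma=\sigma,\\
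\varepsilon^{-d/s},&\gamma>\sigma.
\end{cases}
$$

**Corollary 2** *Let $s>d/p$, $\beta\in\mathbb R$, and $w=\langle x\rangle^\beta$. Each of the following quantities has exact order $\Gamma_\gamma(\varepsilon)$ as $\varepsilon\to0$:*

1. *The sup-norm metric entropy of $\mathcal U_w$, if $\gamma=\beta>0$.*
2. *The supremum of $H_{[]}(\varepsilon,\mathcal U_w,\|\cdot\|_{r,\mu})$ over all $\mu$ with $\|\langle x\rangle^{\gamma-\beta}\|_{r,\mu}\le1$, if $r<\infty$, $\gamma\ge0$, and $\gamma+1/p>0$.*

*Proof* For $0<\gamma\ne\sigma$ the upper bounds are (1). For $\gamma=0$ use (9) and (10).

Let $\gamma=\sigma$. Multiplication by $\langle x\rangle^{\gamma-\beta}$ turns sup-norm brackets for $\mathcal U_{\langle x\rangle^\gamma}$ into brackets for $\mathcal U_w$ of no larger $\mathcal L^r(\mu)$-size. So it suffices to prove the upper bound in Part 1, for which we take $r=\infty$ and counting measure. The $k$-th largest $a_Q$ of level $j$ is then at most $C(2^{jd}+k)^{-\sigma/d}$. In particular $T(n)\le Cn^{-s/d}$.

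For $n\ge2$ let $J$ be the least integer with $2^{J\sigma}\ge n^{s/d}$, so that $J\le C\log n$. If a set $S$ of $n$ cubes contains a cube of level at least $J$, then $\|\mathbf 1_S/a\|_{\ell_q(\ell_p)}\ge cn^{s/d}$. Otherwise, with $n_j=\#(S\cap\mathcal D_j)$, Hölder's inequality gives

$$
\|\mathbf 1_S/a\|_{\ell_q(\ell_p)}\ge c\,\|(n_j^{s/d})_{j<J}\|_{\ell_q}\ge c\,n^{s/d}J^{-(s/d-1/q)_+}.
$$

Hence $\Phi(n)\le Cn^{-s/d}(\log n)^{(s/d-1/q)_+}$, and (6) gives the upper bound.

For the lower bounds, take a set $S$ of $n$ cubes and points $x_Q\in Q$. In Part 2 use the measure $\mu=n^{-1}\sum_{Q\in S}\langle x_Q\rangle^{(\beta-\gamma)r}\delta_{x_Q}$. In both parts $\nu(Q)\ge n^{-1/r}\langle x_Q\rangle^{-\gamma}$ for $Q\in S$. By (7),

$$
\mathsf H(c/X)\ge cn,\qquad\text{where }X=\big\|(\mathbf 1_S(Q)2^{j(Q)\sigma}\langle x_Q\rangle^\gamma)_Q\big\|_{\ell_q(\ell_p)}.
$$

The $n$ unit cubes nearest to the origin give $X\le Cn^{\gamma/d+1/p}$. Any $n$ subcubes of $[0,1)^d$ of level $\lceil d^{-1}\log_2n\rceil$ give $X\le Cn^{s/d}$. Finally, let $\gamma=\sigma$ and $J'=\lceil(2d)^{-1}\log_2n\rceil$. From each level $j<J'$ take at most $\lceil n/J'\rceil$ cubes nearest to the origin, $n$ in all. They satisfy $2^j\langle x_Q\rangle\le C(n/J')^{1/d}$, so $X\le Cn^{s/d}(J')^{1/q-s/d}$. These three choices give all the lower bounds. □

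[In Part 1 the new assertion is the upper bound at $\beta=\sigma$. The noncritical cases are in [13], and the critical lower bound agrees with that of [11] for the target space $B^0_{\infty\infty}$.]

### 3.2 The Limiting Case $s=d/p$

For $s=d/p$ and $q=1$ the ball $\mathcal U$ is not equicontinuous, so brackets cannot be obtained from sup-norm coverings. Let $r<\infty$, and suppose that the measure $d\rho=w^{-r}d\mu$ is finite and nonzero. Let $\rho_k$, $k\ge1$, be the masses of its atoms $x_k$, and let $\rho_0$ be the total mass of its diffuse part. Define $z(n)>0$ and $\Psi(n)$ by

$$
\frac{\rho_0}{z(n)}+\sum_{k\ge1}\log\Big(1+\frac{\rho_k}{z(n)}\Big)=n,\qquad
\Psi(n)=n^{-1/p}\big(nz(n)\big)^{1/r}. \tag{11}
$$

As a function of $z$, the left side decreases continuously and strictly from $\infty$ to $0$, so $z(n)$ is well defined.

**Theorem 2** *Let $1\le p,r<\infty$, $s=d/p$, and $q=1$. For all $w$ and $\mu$ with $0<\|1/w\|_{r,\mu}<\infty$, the estimate (6) holds with $\Psi$ in place of $\Phi$ and with $C=C(d,p,r)$. In particular,*

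$$
H_{[]}(\varepsilon,\mathcal U_w,\|\cdot\|_{r,\mu})\le C\big(\|1/w\|_{r,\mu}/\varepsilon\big)^p, \tag{12}
$$

*and $\varepsilon^{-p}$ is the exact order as $\varepsilon\to0$ whenever $\mu$ is not purely atomic.*

*Proof* Equation (11) gives $\rho_0\le nz(n)\le\rho(\mathbb R^d)$, so the last two assertions follow from the first. It also gives $\log(1+\rho(\mathbb R^d)/z(1))\le1$, so $\Psi(1)\ge c\,\nu(\mathbb R^d)$. As before, it is enough to prove (7) for $\Psi$.

*Step 1: a bound for all probability measures.* We claim that every Borel probability measure $\mathbb P$ satisfies

$$
H_{[]}(Cn^{-1/p},\mathcal U,\|\cdot\|_{r,\mathbb P})\le Cn. \tag{13}
$$

Choose a cube $[-2^J,2^J)^d$ whose complement has probability at most $n^{-r/p}$. On the complement use the bracket $[-A,A]$.

A *ring* is a set $Q\setminus Q'$, where $Q$ is a dyadic cube of any level $j\in\mathbb Z$, and $Q'$ is empty, a point of $Q$, or a dyadic cube strictly inside $Q$. We build a partition forest of rings and points. Generation $0$ consists of the $2^d$ dyadic cubes of side $2^J$ in $[-2^J,2^J)^d$. To pass from generation $k-1$ to generation $k$, split each ring of probability greater than $2^{-k}$ by Lemma 4(i) in the Appendix. Every other node receives one child carrying the same set. The branching bound is $K=2^{d+1}+1$. By induction, generation $k$ has at most $C2^k$ nodes, and its rings have probability at most $2^{-k}$.

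Take $L=d+3$ and $f\in\mathcal U$. Let $\omega^{(k)}$ be the vector of the $\omega_v(f)$ in generation $k$. Since $e_E(f)=0$ when $E$ is a point, Lemma 4(ii) gives

$$
\|\omega^{(k)}\|_{\ell_p}\le C+2^{-L}K\|\omega^{(k-1)}\|_{\ell_p}\le C+\tfrac12\|\omega^{(k-1)}\|_{\ell_p}.
$$

Thus $\|\omega^{(k)}\|_{\ell_p}\le C$ for all $k$.

For $v$ in generation $k$ put $y_v=\omega_v(f)(2^k\mathbb P(E_v))^{1/r}$. If $E_v$ is a ring, or a point whose parent is a ring, then $y_v\le2\omega_v(f)$. If the parent is already a point, then $y_v=2^{1/r-L}y_{\hat v}\le y_{\hat v}/2$. Hence

$$
\|y^{(k)}\|_{\ell_p}\le2\|\omega^{(k)}\|_{\ell_p}+\tfrac12\|y^{(k-1)}\|_{\ell_p},
$$

and these norms are bounded as well. With $\tau=n^{-1/p-1/r}$, the condition $\omega_v(f)\mathbb P(E_v)^{1/r}>\tau$ means $y_v>2^{k/r}\tau$. The number of nodes satisfying it is therefore at most

$$
C\sum_{k\ge0}\min\big(2^k,\ n(n2^{-k})^{p/r}\big)\le Cn.
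$$

Lemma 1 now gives (13).

*Step 2: the upper bound.* Write $z=z(n)$, and call an atom *heavy* if $\rho_k>z$. Let $\rho'$ be $\rho$ with its heavy atoms removed. Since $\log(1+u)\ge\min(u,1)\log2$, there are at most $2n$ heavy atoms, and the measure

$$
\rho''=\rho'+z\sum_{\text{heavy}}\delta_{x_k}
$$

has mass at most $2nz$. By (13), $\mathcal U$ is covered by $e^{Cn}$ brackets of $\mathcal L^r(\rho'')$-size at most $C\Psi(n)$.

For each such bracket $[l,u]$ and each heavy atom, cut $[l(x_k),u(x_k)]$ into $\lceil\rho_k/z\rceil$ equal intervals. This replaces the bracket by at most $\prod_{\text{heavy}}(1+\rho_k/z)\le e^n$ brackets. Their $\mathcal L^r(\rho)$-sizes do not exceed the $\mathcal L^r(\rho'')$-size of $[l,u]$. Thus $\mathsf H(C\Psi(n))\le Cn$.

*Step 3: the lower bound.* Suppose first that the heavy atoms contribute at least $n/2$ to the sum in (11). Choose a level so large that the cubes $Q_k$ of that level containing the heavy atoms give functions $\phi_{Q_k}$ with disjoint supports. Put $h=\kappa n^{-1/p}$ and $f_\xi=h\sum_{\text{heavy}}\xi_k\phi_{Q_k}$, where the $\xi_k$ are independent and uniform on $[0,1]$. By (2), $f_\xi\in\mathcal U$.

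A bracket of width $g$ contains $f_\xi$ with probability at most $\prod_{\text{heavy}} g(x_k)/h$. For $u>1$ and $y\ge0$ we have $\log y\le2uy-\log(1+u)$. Applying this with $u=\rho_k/z$ and $y=(g(x_k)/h)^r$ gives

$$
r\log\prod_{\text{heavy}}\frac{g(x_k)}h\le\frac{2\|g\|_*^r}{zh^r}-\frac n2\le-\frac n4
$$

whenever $\|g\|_*\le\kappa8^{-1/r}\Psi(n)$. At least $e^{n/(4r)}$ brackets of this size are needed.

In the remaining case, $\log(1+u)\le u$ gives $\rho'(\mathbb R^d)\ge nz/2$. For some $j\ge0$, all $Q\in\mathcal D_j$ satisfy $\rho'(Q)\le2z$. Otherwise König's lemma would give an infinite decreasing chain of cubes of $\rho'$-mass greater than $2z$, and hence an atom of $\rho'$ of mass at least $2z$. Apply Lemma 3 at this level with $\pi_Q=\rho'(Q)/(2z)$. Since $\sigma=0$, it gives $\mathsf H(c\Psi(n))\ge cn$. □

For $s>d/p$ the space $\mathsf B^s_{pq}$ is embedded in $\mathsf B^{d/p}_{p1}$, so (12) holds for it too when $p,r<\infty$. If $s<d/p$, or if $s=d/p$ and $q>1$, the ball has no finite envelope; cf. the proof of Theorem 7 in [12]. We do not treat $s=d/p$ with $r=\infty$ or $p=\infty$.

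### 3.3 Hölder, Sobolev, and Triebel Spaces

For $1<p<\infty$ and $s>d/p$, let $\mathsf F^s_{pq}(\mathbb R^d)$ be the space of continuous $f\in\mathcal L^p$ for which the norm $\big\|\,\|(2^{ks}f_k)_k\|_{\ell_q}\big\|_p$ is finite. Weights are introduced as in Definition 1. The Sobolev space $\mathsf H^s_p$ is $\mathsf F^s_{p2}$, and for non-integer $s$ the Hölder space $\mathsf C^s$ is $\mathsf B^s_{\infty\infty}$; see [17, 2.5.6, 2.5.7].

For these spaces the formula simplifies. Let $a_1^*\ge a_2^*\ge\dots$ be the nonincreasing rearrangement of $(a_Q)_{Q\in\mathcal D}$.

**Corollary 3** *Let $s>d/p$ and $1\le r\le\infty$, and assume (4). For the unit ball of $\mathsf B^s_{pp}(\mathbb R^d,w)$, $1\le p\le\infty$, and for that of $\mathsf F^s_{pq}(\mathbb R^d,w)$, $1<p<\infty$, $1\le q\le\infty$, the estimate (6) holds with $\Phi(n)$ replaced by*

$$
n^{1/r-1/p}a_n^*+T(n).
$$

*In particular, for $\alpha>1/p$ the bracketing metric entropy is $O(\varepsilon^{-1/\alpha})$ if and only if $a_n^*=O(n^{1/p-1/r-\alpha})$.*

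*Proof* We repeat the proof of Theorem 1 with $n^{-1/p}a_n^*$ in place of $\tau(n)$. We have $a_n^*\ge\nu_n$, and all the spaces lie between $\mathsf B^s_{p1}$ and $\mathsf B^s_{p\infty}$. Hence Step 3 and the use of Lemma 2 are unchanged.

For Step 1 it suffices to show that every $f$ in the unweighted unit ball satisfies

$$
\#\{Q\in\mathcal D:2^{j(Q)\sigma}\omega_Q(f)>Cn^{-1/p}\}\le n. \tag{14}
$$

Indeed, at most $2n$ cubes then have $\omega_Q(f)\nu(Q)>Cn^{-1/p}a_n^*$. For $\mathsf B^s_{pp}$, (14) follows from (3).

For $\mathsf F^s_{pq}$, choose $1\le p_0<p$ with $s>d/p_0$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. Put $G=\mathcal M(\sup_k2^{ks}|f_k|)$ and $G_1=(\mathcal MG^{p_0})^{1/p_0}$. The maximal theorem gives $\|G_1\|_p\le C$. For intersecting cubes $R\in\mathcal D_k$ and $Q\in\mathcal D_j$, the numbers $\eta_R$ defined in the Appendix satisfy

$$
\eta_R\le C2^{-ks}\inf_RG\le C2^{-ks}2^{(k-j)_+d/p_0}\inf_QG_1 .
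$$

Inserting this in (16) gives $2^{j\sigma}\omega_Q(f)\le C|Q|^{1/p}\inf_QG_1$, where $|Q|$ is the volume of $Q$. We now use a counting argument from $n$-term approximation; cf. [16]. If $I$ is the set of cubes with $|Q|^{1/p}\inf_QG_1>\theta$, then summation of a geometric series gives

$$
\sum_{Q\in I}|Q|^{-1}\mathbf 1_Q\le2(G_1/\theta)^p .
$$

Integration yields $\#I\le C\theta^{-p}$, and (14) follows.

For Step 2, let $S$ consist of $n$ cubes with the largest $a_Q$, and put $h_Q=n^{-1/p}2^{-j(Q)\sigma}$. The first two properties in (8) hold with $\tau=n^{-1/p}a_n^*$. For $\mathsf B^s_{pp}$ the third follows from (2). For $\mathsf F^s_{pq}$ we use the atomic decomposition theorem [18, Theorem 13.8], which needs no moment conditions when $s>0$ and $p,q\ge1$. It gives the first inequality in

$$
\Big\|\sum_{Q\in S}\xi_Qh_Q\phi_Q\Big\|_{\mathsf F^s_{pq}}
\le Cn^{-1/p}\Big\|\sum_{Q\in S}|Q|^{-1/p}\mathbf 1_Q\Big\|_p
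\le Cn^{-1/p}\Big(\int\sum_{Q\in S}|Q|^{-1}\mathbf 1_Q\Big)^{1/p}=C.
$$

The second inequality holds because, at each point, the sum is at most a constant times its largest term.

The last assertion of the corollary follows on inserting $\nu_k\le a_k^*$ in $T(n)$. □

## 4 Applications to Empirical Processes

In this section $r=2$. Ossiander's theorem [14] states that a class is $\mathbb P$-Donsker if the square root of its $\mathcal L^2(\mathbb P)$-bracketing metric entropy is integrable at zero. We can now say exactly when this hypothesis holds, provided $s>\max(d/p,d/2)$.

**Corollary 4** *Let $s>\max(d/p,d/2)$, and let $\mu=\mathbb P$ be a probability measure with $\|1/w\|_{2,\mathbb P}<\infty$. Then*

$$
\int_0^1\sqrt{H_{[]}(\varepsilon,\mathcal U_w,\|\cdot\|_{2,\mathbb P})}\,d\varepsilon<\infty
\quad\Longleftrightarrow\quad\sum_{n\ge1}n^{-1/2-1/p}t(n)<\infty .
$$

*Proof* Express the integral through the generalized inverse of $\mathsf H$. By (7), it is finite if and only if $\sum_i2^{i/2}\Phi(2^i)<\infty$. Choose $0\le\gamma<\sigma$ with $\alpha=\gamma/d+1/p>1/2$. By (9),

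$$
2^{-i/p}t(2^i)\le\Phi(2^i)\le C2^{-i\alpha}\Big(t(0)+\sum_{0\le l\le i}2^{l\gamma/d}t(2^l)\Big).
$$

So the condition is equivalent to $\sum_l2^{l(1/2-1/p)}t(2^l)<\infty$. Cauchy condensation completes the proof. □

**Corollary 5** *Let $1\le p<2$, and let either $s>d/p$, or $s=d/p$ and $q=1$. If $w^{-2}$ is uniformly integrable with respect to a family $\mathfrak P$ of probability measures, then $\mathcal U_w$ is a Donsker class uniformly in $\mathfrak P$.*

*Proof* By [20, Theorem 2.8.4], it suffices that the class have a uniformly square integrable envelope $G$ with

$$
\int_0^\infty\sup_{\mathbb P\in\mathfrak P}\sqrt{H_{[]}(\varepsilon\|G\|_{2,\mathbb P},\mathcal U_w,\|\cdot\|_{2,\mathbb P})}\,d\varepsilon<\infty .
$$

Take $G=A/w$. By (12) the integrand is at most $C\varepsilon^{-p/2}$, and it vanishes for $\varepsilon\ge2$. □

For $p<2$ this removes the additional moment required in [13, Corollary 5]. With $w=1$ it extends [13, Theorem 2] from the real line to every dimension.

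## Appendix

For $f\in\mathcal L^p$ and $R\in\mathcal D_k$, $k\ge0$, put

$$
f_k^*=|f_k|*\big(2^{kd}\langle2^k\,\cdot\rangle^{-d-1}\big),\qquad \eta_R=\inf_Rf_k^* .
$$

Note that $f_k^*\le C\mathcal Mf_k$. There is a fixed Schwartz function $\Theta$ with $f_k=f_k*2^{kd}\Theta(2^k\cdot)$ for all $k$. Moreover, $\langle2^k(x-y)\rangle$ changes by at most a constant factor as $x$ ranges over $R$. Hence, for multi-indices $|\alpha|\le M$,

$$
\sup_R|D^\alpha f_k|\le C2^{k|\alpha|}\eta_R,\qquad
\|(\eta_R)_{R\in\mathcal D_k}\|_{\ell_p}\le C2^{kd/p}\|f_k\|_p. \tag{15}
$$

**Proposition 1** *Inequality (2) holds for all parameters admitted in Sect. 2. Inequality (3) holds if $\sigma>0$.*

*Proof* Let $g_j$ be the part of the sum in (2) that comes from level $j$, and let $\beta_j=\|(b_Q)_{Q\in\mathcal D_j}\|_{\ell_p}$. Bounded overlap of the supports gives $\|D^\alpha g_j\|_p\le C2^{j(|\alpha|-s)}\beta_j$ for $|\alpha|\le M$. For $k\ge1$ all moments of $F^{-1}\varphi_k$ vanish. Young's inequality and Taylor's formula therefore give

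$$
2^{ks}\|(g_j)_k\|_p\le C\min\big(2^{(k-j)s},\,2^{-(k-j)(M-s)}\big)\beta_j .
$$

Since $0<s<M$, the discrete Young inequality yields (2).

For $Q\in\mathcal D_j$ put

$$
\tilde e_Q=\sum_{k\ge0}2^{-M(j-k)_+}\max\{\eta_R:R\in\mathcal D_k,\ R\cap Q\ne\emptyset\}.
$$

Approximate $f_k$ on $Q$ by a Taylor polynomial if $k<j$, and by zero otherwise. By (15), $e_Q(f)\le C\tilde e_Q$, and $\sup_Q|f|\le C\tilde e_Q$ if $j=0$. Thus

$$
\omega_Q(f)\le C\max_{Q'\in\mathcal D,\ Q'\supseteq Q}2^{-M(j(Q)-j(Q'))}\,\tilde e_{Q'} . \tag{16}
$$

Let $\lambda_k=2^{ks}\|f_k\|_p$ and $\tilde\lambda_j=2^{j\sigma}\|(\tilde e_Q)_{Q\in\mathcal D_j}\|_{\ell_p}$. A cube of level $k\le j$ contains $2^{(j-k)d}$ cubes of level $j$. So (15) and (16) give

$$
\tilde\lambda_j\le C\sum_{k\le j}2^{-(M-s)(j-k)}\lambda_k+C\sum_{k>j}2^{-\sigma(k-j)}\lambda_k,
$$

$$
2^{j\sigma}\|(\omega_Q(f))_{Q\in\mathcal D_j}\|_{\ell_p}\le C\sum_{i\le j}2^{-(M-s)(j-i)}\tilde\lambda_i .
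$$

Two applications of the discrete Young inequality prove (3). □

**Lemma 1** *Consider a partition forest with $m_0$ roots whose sets have union $E$, where $\nu(E)<\infty$. Let $\tau>0$, and let $\mathcal F$ be a class of Borel functions bounded by $A$. Suppose that*

$$
\mathcal T(f)=\{v:\omega_v(f)\nu(E_v)>\tau\}
$$

*has at most $m$ elements for every $f\in\mathcal F$. Then $\mathcal F|E$ is covered by $e^{C(m_0+m)}$ brackets of $\|\cdot\|_*$-size at most $4\tau(m_0+Km)^{1/r}$. Here $C$ depends only on $K$, $L$, and $\dim\Pi$.*

*Proof* Write $\omega_v=\omega_v(f)$ and $\mathcal T=\mathcal T(f)$. Since $e_{E_v}(f)\le e_{E_{\hat v}}(f)$, we have $2^{-L}\omega_{\hat v}\le\omega_v\le\omega_{\hat v}$. Thus $\mathcal T$ is closed under taking parents. Call a node outside $\mathcal T$ a *leaf* if it is a root or has its parent in $\mathcal T$. There are at most $m_0+Km$ leaves, and their sets partition $E$.

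For each node $v$ fix, independently of $f$, a $1$-net $\mathcal N_v$ of the ball of radius $2^{L+1}+1$ in $\Pi|E_v$ with the sup-norm. By the volume bound, its cardinality may be bounded in terms of $L$ and $\dim\Pi$ alone.

We construct polynomials $P_v$ with $|f-P_v|\le2\omega_v$ on $E_v$. At a root in $\mathcal T$ take $P_v=0$. If $\hat v\in\mathcal T$, then a best approximation to $f$ on $E_v$ differs there from $P_{\hat v}$ by at most $\omega_v+2\omega_{\hat v}\le(2^{L+1}+1)\omega_v$. So we may take $P_v=P_{\hat v}+\omega_vG_v$ with some $G_v\in\mathcal N_v$.

On a leaf that is a root, use the bracket with endpoints $\pm\min(A,\tau/\nu(E_v))$, where $\tau/0=\infty$. On every other leaf use the endpoints $P_v\pm2\omega_v$. Each piece has size at most $4\tau$. The resulting bracket contains $f$ and has the asserted size.

It remains to count these brackets. For each root record whether it belongs to $\mathcal T$. If it does, record in unary the rank of $\omega_v$ among the powers of two exceeding $\tau/\nu(E_v)$. To bound this rank, let $m_v$ be the number of nodes of $\mathcal T$ in the tree of $v$. Every node has a child whose $\nu$-value is at least $1/K$ times its own. Following such children, we leave $\mathcal T$ within $m_v$ steps. Hence $\omega_v\nu(E_v)\le(2^LK)^{m_v}\tau$, and the rank is at most $Cm_v$.

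Then visit the children of the nodes of $\mathcal T$ in breadth-first order. For each of them record $\omega_v/\omega_{\hat v}$, the element $G_v$, and whether $v\in\mathcal T$. This takes a bounded number of bits per child. The whole record has at most $C(m_0+m)$ bits and determines the bracket. □

**Lemma 2** *Let $\nu_k$ and $T(n)$ be as in Sect. 3.1. There is a family of at most $e^{Cn}$ pairs $(J,y)$, where $J\subset\mathbb N$ and $y=(y_k)_{k\notin J}$ is a nonnegative sequence, such that*

$$
\#J\le3n,\qquad\|(y_k\nu_k)_{k\notin J}\|_{\ell_r}\le3T(n),
$$

*and such that every $x$ in the unit ball of $\ell_p$ satisfies $|x_k|\le y_k$, $k\notin J$, for one of the pairs.*

*Proof* If $p=\infty$ or $T(n)=0$, take $J=\{1,\dots,n\}$ and $y_k=1$. Assume from now on that $p<\infty$ and $T(n)>0$.

Let $r<\infty$. For $i\ge1$ put $N_i=\lceil n2^{ir}\rceil$. Divide the indices $k>n$ into at most $N_i$ *classes of order $i$*, according to the value of $\lfloor N_it(k)^r/t(n)^r\rfloor$. Each class is an interval of integers. By telescoping, the sum of $\nu_k^r$ over a class without its first element is at most $t(n)^r/N_i$.

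Put $\theta=n^{-1/p}$. Given $x$, mark those classes of order $i$ that contain an index with $2^{i-1}\theta<|x_k|\le2^i\theta$. At most $m_i=n2^{-(i-1)p}$ classes of order $i$ are marked, and $\sum m_i\le2n$. Let $J$ consist of $1,\dots,n$ and the first elements of all marked classes. For $k\notin J$ put $y_k=2^i\theta$, where $i$ is the largest order of a marked class containing $k$, and $i=0$ if there is none. Then $\#J\le3n$, $|x_k|\le y_k$, and

$$
\sum_{k\notin J}(y_k\nu_k)^r\le\theta^rt(n)^r\Big(1+\sum_im_i2^{ir}/N_i\Big)\le3T(n)^r .
$$

The pair depends only on the marking. The logarithm of the number of markings is at most

$$
\sum_im_i\log(eN_i/m_i)\le Cn\sum_ii\,2^{-(i-1)p}\le Cn.
$$

Let $r=\infty$. Put $I=\{k>n:|x_k|\nu_k>T(n)\}$, $J=\{1,\dots,n\}\cup I$, and $y_k=\min(1,T(n)/\nu_k)$. For $k\in I$ we have $1\ge|x_k|^p>\min(1,n^{-1}\log(ek/n))$. Therefore $\sum_{k\in I}\log(ek/n)\le n$, and in particular $\#I\le n$. The number of sets $I$ with this property is at most

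$$
e^{2n}\sum_I\prod_{k\in I}\Big(\frac n{ek}\Big)^2\le e^{2n}\prod_{k>n}\Big(1+\frac{n^2}{e^2k^2}\Big)\le e^{3n}.\qquad\square
$$

**Lemma 3** *Let $r<\infty$, $j\ge0$, $n\ge1$, and $z>0$. Suppose that numbers $\pi_Q\in[0,1]$, $Q\in\mathcal D_j$, satisfy $\sum\pi_Q\ge n/4$ and $\nu(Q)^r\ge z\pi_Q$. Then*

$$
\mathsf H\big(c\,2^{-j\sigma}n^{-1/p}(nz)^{1/r}\big)\ge cn .
$$

*Proof* Put $c_0=2^{-d-4}$. By decreasing the $\pi_Q$ we may assume that only finitely many are nonzero, that the corresponding cubes have one colour, that $\pi_Q\le1/2$, and that $\sum\pi_Q=c_0n$. We consider only these cubes. Let the $\xi_Q$ be independent Bernoulli variables with means $\pi_Q$, and put

$$
f_\xi=h\sum_Q\xi_Q\phi_Q,\qquad h=\kappa2^{-j\sigma}n^{-1/p}.
$$

By (2), $f_\xi\in\mathcal U$ whenever $\sum\xi_Q\le n$. By Markov's inequality this event has probability at least $1/2$.

Consider a bracket whose width satisfies $\|g\|_*^r\le c_0nzh^r/2$. The cubes on which $g\ge h$ everywhere carry total $\pi$-mass at most $c_0n/2$. On each of the other cubes, membership of $f_\xi$ in the bracket determines $\xi_Q$. So the bracket contains $f_\xi$ with probability at most $e^{-c_0n/2}$. If $N$ such brackets cover $\mathcal U$, it follows that $2N\ge e^{c_0n/2}$.

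Also $N\ge2$, since a bracket containing $0$ and every $h\phi_Q$ has $g\ge h$ on all the cubes. Hence $N^2\ge e^{c_0n/2}$. □

**Lemma 4** *Let rings be defined as in the proof of Theorem 2.*

(i) *If $\mathbb P$ is a probability measure, then every ring $E$ with $\mathbb P(E)>0$ can be partitioned into at most $2^{d+1}+1$ sets, each of which is a point or a ring of probability at most $\mathbb P(E)/2$.*

(ii) *If $1\le p<\infty$, $s=d/p$, and the rings $E_i$ are pairwise disjoint, then $\|(e_{E_i}(f))_i\|_{\ell_p}\le C\|f\|_{d/p,p,1}$ for all $f\in\mathsf B^{d/p}_{p1}(\mathbb R^d)$.*

*Proof* (i) Write $E=Q\setminus Q'$. The dyadic subcubes of $Q$ that carry more than half of the mass of $E$ intersect pairwise, and so form a chain. Their intersection $R$ is the smallest of them if the chain is finite, and a point of $E$ otherwise. In both cases $\mathbb P(E\setminus R)\le\mathbb P(E)/2$.

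If $R$ is a point, take it as one piece. If $R$ is a cube, split $E\cap R$ along the children of $R$. The non-empty pieces are rings, and they have probability at most $\mathbb P(E)/2$ by minimality of $R$.

It remains to split $E\setminus R$. If $Q'\subseteq R$, this set is a ring or empty. Otherwise $Q'$ and $R$ are disjoint and non-empty. They then lie in different children of the smallest dyadic cube $Z$ containing both. If $Z_1,\dots,Z_{2^d}$ are the children of $Z$, then the sets $Q\setminus Z$ and $Z_i\setminus(Q'\cup R)$ are rings or empty, and they partition $E\setminus R$.

(ii) Write $E_i=Q_i\setminus Q_i'$, and let $\delta_i$ be the side length of $Q_i$. Note that $|E_i|\ge|Q_i|/2$. Fix $k\ge0$.

If $\delta_i\ge2^{-k}$, then (15) gives $e_{E_i}(f_k)\le C\eta_R$ for some $R\in\mathcal D_k$ meeting $E_i$. Such a cube satisfies $|R\cap E_i|\ge|R|/2$, so each $R$ is used at most twice.

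If $\delta_i<2^{-k}$, then $Q_i$ lies in one cube $R\in\mathcal D_k$, and Taylor's formula gives $e_{E_i}(f_k)\le C(2^k\delta_i)^M\eta_R$. Since $Mp>d$,

$$
\sum_{i:\,Q_i\subset R}(2^k\delta_i)^{Mp}\le\sum_{i:\,Q_i\subset R}|Q_i|/|R|\le2 .
$$

The two cases and (15) give $\|(e_{E_i}(f_k))_i\|_{\ell_p}\le C2^{kd/p}\|f_k\|_p$. Each $e_{E_i}$ is a seminorm dominated by the sup-norm, so summation over $k$ completes the proof. □
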